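# WARM-STARTED PRECONDITIONED SAM WITH ADAM TOLERATES RADII UP TO ORDER √n TIMES LARGER THAN SAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned sharpness-aware minimization (PSAM) trains well at radii where SAM fails. Its existing stationarity bound does not explain this: it covers an idealized update and has an error floor of the same order as SAM's. We analyze PSAM with Adam as implemented, including momentum, a lagged preconditioner, and a second moment built from perturbed gradients. We obtain the $\mathcal O(1/\sqrt T)$ rate at every fixed radius without assuming bounded gradients, updates, or preconditioners. After a warm start, and within an explicit range of radii, the floor depends on an average over coordinates instead of a maximum. When the gradient noise is spread over the $n$ coordinates, this improves the squared floor by a factor of up to order $n$, and the new floor is tight. A lower bound for SAM then shows that PSAM's admissible radius exceeds SAM's by at least the order of the inverse cosine between the two perturbations. Without the warm start, the guarantee is false.

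## 1 INTRODUCTION

Sharpness-aware minimization (SAM) (Foret et al., 2021) seeks flat minimizers by evaluating the mini-batch gradient $g_t$ a second time, at a perturbed point. Preconditioned SAM (PSAM) (Singh et al., 2025) tilts the perturbation with the optimizer's preconditioner $P_t$:

$$\epsilon_t^{\rm SAM}=\rho\frac{g_t}{\|g_t\|_2},\qquad \epsilon_t^{\rm PSAM}=\rho\frac{P_t^{-1}g_t}{\|P_t^{-1}g_t\|_2}. \tag{1}$$

Anonymous (2026) reports that, after a warm start, the best radius of PSAM is up to 25 times that of SAM. The main theorem of that work bounds the average squared preconditioned gradient. When $P_t\preceq d_{\max}I$, it gives $\mathcal O(1/\sqrt T)+\widetilde L^2d_{\max}\rho^2$, where $\widetilde L$ is a scaled smoothness constant.

That theorem omits momentum, uses one preconditioner for both perturbation and update, and assumes bounds along the trajectory. Its floor matches SAM's, so the advantage at large radii and the role of the warm start are argued only heuristically. Can both be proved for the algorithm that is actually run?

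They can. Adam's preconditioner whitens the gradient, so PSAM spreads its radius over many coordinates. The difficulty is that the preconditioner is itself computed from perturbed gradients. We show that a warm start keeps this feedback under control. We make three contributions:

- We extend the stationarity theorem to PSAM with Adam. In an explicit range of radii, we replace its floor by an average over coordinates (Theorem 5.4).
- We prove a matching lower bound, together with a lower bound for SAM with Adam. These separate the admissible radii of the two methods (Theorem 5.6, Corollary 5.7).
- We show that the range of radii over which the preconditioner stays accurate grows by a factor of order $\sqrt n$ with a warm start. Both thresholds are sharp in order (Proposition 6.1).

## 2 RELATED WORK

**Stationarity floors of SAM.** For $L$-smooth losses, Si & Yun (2023) prove constant-radius bounds with floor $\mathcal O(L^2\rho^2)$ and show that this order is unavoidable. Our lower bound borrows their use of two batch losses with different curvature. Oikonomou & Loizou (2025) weaken the noise assumptions. Adly & Le (2026) and Oikonomou & Loizou (2026) remove the deterministic floor by shrinking the perturbation near stationary points. We keep its length fixed.

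**SAM with preconditioning.** The guarantees for AdaSAM (Sun et al., 2024) and the Adam version of LightSAM (Cheng et al., 2025) use radii that vanish with the horizon. Zhang et al. (2025) treat preconditioned perturbations under SGD updates, and Dufort-Labbé et al. (2026) study a geometry-aware perturbation in a local quadratic model. The closest result is Theorem 5.5 of Anonymous (2026), restated in Section 4. We know of no earlier stationarity bound that separates PSAM from SAM under Adam.

**Analyses of Adam.** We use the coordinate-wise smoothness and $\ell_1$ criterion of Xie et al. (2025). The view of the second moment as an estimate of an ideal preconditioner follows Staib et al. (2019). The auxiliary sequence that removes momentum is standard and appears, for example, in Sun et al. (2024).

**Warm start.** Park et al. (2026) show that SAM can stall where the perturbed gradient vanishes, and that a warm start helps. Our examples in Sections 4 and 6 are stalls of this kind. The one in Section 6 is sustained by a collapsed preconditioner.

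## 3 PRELIMINARIES

Let $f=\mathbb E_B f_B$ on $\mathbb R^n$, where $B$ ranges over finitely many mini-batches. The batches $B_t$ are i.i.d., and $\mathbb E_t$ conditions on everything before $B_t$. We write $x^{(i)}$ for a coordinate of a point $x$ and $P_{t,i}$ for a diagonal entry of $P_t$.

**PSAM with Adam.** Start from $x_1$ with $m_0=v_0=0$ and $D_0=cI$, where $c>0$. At step $t$, let $P_t=D_{t-1}$, $g_t=\nabla f_{B_t}(x_t)$ and $g_t^+=\nabla f_{B_t}(x_t+\epsilon_t)$. Then

$$\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t^+, & \hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)(g_t^+)^2, & \hat v_t&=v_t/(1-\beta_2^t),\\
D_t&=\mathrm{Diag}(\sqrt{\hat v_t}+c), & x_{t+1}&=x_t-\eta D_t^{-1}\hat m_t .
\end{aligned}\tag{2}$$

**Warm start.** We set $\epsilon_t=0$ for $t\le T_0$ and use equation 1 for the next $T$ steps, with $\epsilon_t=0$ if $g_t=0$. Here $0\le T_0\le T$. Define

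$$\mathrm{Avg}[a_t]=\frac1T\sum_{t=T_0+1}^{T_0+T}\mathbb E[a_t],\qquad q_t=\|P_t^{-1/2}\nabla f(x_t)\|_2^2 .$$

**Hyperparameters.** We take $\eta=\eta_0/\sqrt T$ and $\theta:=1-\beta_2=\theta_0/\sqrt T$. Limits and error terms refer to $T\to\infty$, with the problem, $\beta_1\in[0,1)$ and $\rho,c,\eta_0,\theta_0>0$ fixed. A run is *warm-started* if $T_0\ge t_0:=\lceil\theta^{-1/2}\rceil$.

## 4 ALIGNMENT IN SCALED GEOMETRY

We first sharpen the existing bound under its own assumptions. Let $T_0=0$ and $\widetilde\rho_t^2=\epsilon_t^\top P_t\epsilon_t$, and consider the idealized update $x_{t+1}=x_t-\eta P_t^{-1}g_t^+$ with given $P_t\succ0$.

**Theorem** (Anonymous, 2026, Theorem 5.5)**.** *Let $f$ be $L_f$-smooth with $f\ge f_\star$, and put $\Delta=f(x_1)-f_\star$. Suppose that $\mathbb E_tg_t=\nabla f(x_t)$, that $\mathbb E_t\|P_t^{-1}g_t^+\|_2^2\le G^2$, and that*

$$\|P_t^{-1/2}(g_t^+-g_t)\|_2\le\widetilde L\widetilde\rho_t. \tag{3}$$

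*Then $\mathrm{Avg}[q_t]\le 2\Delta/(\eta T)+L_f\eta G^2+\widetilde L^2\,\mathrm{Avg}[\widetilde\rho_t^2]$.*

For $P_t\preceq d_{\max}I$, Corollary 5.6 of that work deduces the Euclidean floor $d_{\max}^2\widetilde L^2\rho^2$. This floor can be multiplied by the square of the alignment $\alpha_t=\cos(g_t,P_t^{-1}g_t)$, taken to be $0$ if $g_t=0$.

**Proposition 4.1** (Alignment-dependent floor)**.** *Under the assumptions above and $P_t\preceq d_{\max}I$,*

$$\mathrm{Avg}\big[\|\nabla f(x_t)\|_2^2\big]\le d_{\max}\Big(\frac{2\Delta}{\eta T}+L_f\eta G^2\Big)+d_{\max}^2\widetilde L^2\rho^2\,\mathrm{Avg}[\alpha_t^2].$$

*The last term is sharp at every alignment $a\in(0,1]$.*

*Proof.* Since $P_t\epsilon_t$ is parallel to $g_t$,

$$\widetilde\rho_t^2=\alpha_t\rho\|P_t\epsilon_t\|_2\le\alpha_t\rho\sqrt{d_{\max}}\,\widetilde\rho_t .$$

Insert this and $\|\nabla f(x_t)\|_2^2\le d_{\max}q_t$ into the theorem.

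For sharpness, use exact gradients and $P=\mathrm{Diag}(d_{\max},\delta)$. Let $f$ be smooth, compactly supported, and equal to $-\frac{\widetilde L}{2}x^\top Px$ for $\|x\|_2\le2\rho$. At $x_1=\rho(a,\sqrt{1-a^2})$ we have $\epsilon_1=-x_1$ and $g_1^+=0$. The iterate therefore never moves, and equation 3 holds with equality. As $\delta\to0$, $\alpha_t\to a$ and $\|\nabla f(x_t)\|_2\to d_{\max}\widetilde L\rho a$. □

The alignment is a property of the trajectory. A guarantee in terms of the problem alone requires knowing which preconditioner Adam produces.

## 5 THEORY FOR PSAM WITH ADAM

### 5.1 STATIONARITY

Our assumptions concern only the losses.

**Assumption 5.1** (Coordinate-wise smoothness)**.** *$f\ge f_\star>-\infty$, and $|\partial_if_B(x)-\partial_if_B(y)|\le L_i\|x-y\|_\infty$ for all $B,i,x,y$.*

Any batch losses with Lipschitz gradients satisfy the inequality for some vector $L=(L_i)$.

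**Assumption 5.2** (Bounded variance)**.** *$\sum_i\big(\mathrm{Var}_B(\partial_if_B(x))^{1/2}+c\big)\le V$ for all $x$.*

The gradient itself may be unbounded. Define the ideal preconditioner $d$, the whitened gradient $z$, and its concentration $\omega$ by

$$d_i(x)=\big(\mathbb E_B[\partial_if_B(x)^2]\big)^{1/2}+c,\qquad z_i=\frac{\partial_if_B(x)}{d_i(x)},\qquad \omega=\frac{\|z\|_\infty^2}{\|z\|_2^2},$$

with $\omega=0$ if $z=0$.

**Definition 5.3** (Noise constants)**.** *Let $\sigma_i\ge c$, $N>0$ and $K\ge1$ be such that, for all $x$ and $B$,*

$$d_i(x)\ge\sigma_i,\qquad \mathbb E_B\,\omega\le1/N,\qquad \|z\|_\infty\le K,\qquad\omega\le K^2/N .$$

*Set $\Lambda=\max_iL_i/\sigma_i$.*

Such constants always exist: take $\sigma_i=c$, $N=1$ and $K=p^{-1/2}$, where $p$ is the least batch probability. The effective dimension $N$ counts the coordinates over which $z$ is spread. For example, if half of the coordinates always have $|z_i|\ge1/2$, one may take $N=n/(8K^2)$. The coordinates need not be independent.

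We say that a run is in the *stable range* if

$$\text{it is warm-started and }\Lambda\rho\le\sqrt N/8,\qquad\text{or}\qquad\Lambda\rho\le1/4. \tag{4}$$

Let $\kappa=1$ in the stable range and $\kappa=1+\rho\|L\|_\infty/c$ otherwise. Put $M=3K\kappa$.

**Theorem 5.4** (Stationarity in preconditioned norm)**.** *Under Assumptions 5.1 and 5.2, run PSAM with Adam, with $10^3KM\Lambda\eta_0\le\theta_0$.*

*(a) For every radius $\rho$ and every fixed $\delta\in(0,1]$,*

$$\mathrm{Avg}[q_t]\le(1+\delta)\,\mathrm{Avg}\Big[\big\|P_t^{-1/2}\,\mathbb E_t[g_t^+-g_t]\big\|_2^2\Big]+\mathcal O(1/\sqrt T).$$

*(b) In the stable range,*

$$\mathrm{Avg}[q_t]\le7\,\Gamma+\mathcal O(1/\sqrt T),\qquad\Gamma:=\frac{\rho^2}{N}\sum_{i=1}^n\frac{L_i^2}{\sigma_i}. \tag{5}$$

Appendix B.1 gives the proof, and equation 11 displays the main transient terms. Whenever equation 3 holds, the floor in (a) is at most $(1+\delta)\widetilde L^2\mathrm{Avg}[\widetilde\rho_t^2]$. Thus (a) carries the earlier guarantee over to the implemented algorithm, with no hypothesis involving $G$ or $d_{\max}$.

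Part (b) improves the floor. For $N\asymp n$,

$$\Gamma\lesssim\Lambda^2\rho^2\cdot\frac1n\sum_i\sigma_i,\qquad\text{compared with the earlier}\qquad\widetilde L^2\rho^2\cdot d_{\max}.$$

For separable losses with $P_t\asymp\mathrm{Diag}(\sigma)$, both $\Lambda$ and the global value of $\widetilde L$ have order $\max_iL_i/\sigma_i$. The gain is then $\max_i\sigma_i/\mathrm{mean}_i\,\sigma_i$, which can be of order $n$.

For general losses $\Lambda$ can exceed $\widetilde L$, but the earlier floor still improves. In the stable range, Lemma A.1 gives $\mathbb E_t\widetilde\rho_t^2\le4\rho^2\,\mathrm{tr}(P_t)/N$ for all $t>t_0$ with high probability. So $4\,\mathrm{tr}(P_t)/N$ takes the place of $d_{\max}$.

We next remove the preconditioner from the criterion.

**Corollary 5.5** (Stationarity in $\ell_1$ norm)**.** *In the setting of Theorem 5.4(b),*

$$\mathrm{Avg}\big[\|\nabla f(x_t)\|_1\big]\le10\,\Gamma+\sqrt{10V\Gamma}+\mathcal O(T^{-1/4}).$$

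This is proved in Appendix B.2. The same bound holds for the Euclidean norm, which is no larger.

### 5.2 LOWER BOUNDS

A single convex problem gives lower bounds for both methods.

**Theorem 5.6** (Floors of PSAM and SAM)**.** *For any $L_i\ge0$ and $\sigma_i\ge c$, there is a problem with two convex batch losses that has these constants and $N=n/32$, $K=\sqrt2$, $V=4\|\sigma\|_1$, with the following property. For all $\rho,\beta_1,\eta_0,\theta_0$, all $T_0\le T$ and every $i$, equation 2 satisfies*

$$\liminf_{T\to\infty}\mathrm{Avg}\big[|\partial_if(x_t)|\big]\ge\tfrac12\min\{L_ir_i,\sigma_i\},\qquad r_i=\begin{cases}\rho/(12\sqrt n)&\text{for PSAM},\\ \rho\sigma_i/(3\|\sigma\|_2)&\text{for SAM}.\end{cases}$$

*In particular, PSAM in the stable range has $\liminf_T\mathrm{Avg}[q_t]\ge10^{-5}\,\Gamma$.*

See Appendix B.3 for the proof. When $N\asymp n$, equation 5 is therefore tight up to a constant for every curvature and noise profile.

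### 5.3 ADMISSIBLE RADIUS

Anonymous (2026) calls a radius admissible if it guarantees descent in one step. We use a counterpart for the whole run.

Fix $\sigma$, $\Lambda>0$ and a constant $A\ge32$. Consider all problems satisfying Assumptions 5.1 and 5.2 with constants

$$L=\Lambda\sigma,\qquad N=n/A,\qquad K=A,\qquad V=A\|\sigma\|_1 .$$

Run both methods with Adam, warm-started, with $3000A^2\Lambda\eta_0\le\theta_0$. The *admissible radius* $\rho(\gamma)$ is the supremum of the radii for which $\limsup_T\mathrm{Avg}[\|\nabla f(x_t)\|_1]\le\gamma$ on every such problem.

**Corollary 5.7** (Separation of admissible radii)**.** *For $0<\gamma\le\|\sigma\|_2^2/(3\|\sigma\|_\infty)$,*

$$\frac{\gamma\sqrt n}{4A\|L\|_1}\le\rho_{\rm PSAM}(\gamma)\le\frac{24\gamma\sqrt n}{\|L\|_1},\qquad\rho_{\rm SAM}(\gamma)\le\frac{6\gamma}{\|L\|_2}.$$

*Consequently,*

$$\rho_{\rm PSAM}(\gamma)\ge\frac{\rho_{\rm SAM}(\gamma)}{24A\,\alpha},\qquad\alpha:=\frac{\|\sigma\|_1}{\sqrt n\,\|\sigma\|_2}\in[n^{-1/2},1].$$

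Appendix B.4 contains the proof. If a few coordinates carry most of $\|\sigma\|_1$, then $1/\alpha\asymp\sqrt n$. In that case PSAM's gradient floor has order $\|L\|_\infty\rho/\sqrt n$, below the order $\|L\|_\infty\rho$ of existing constant-radius bounds.

**Relation to measured alignment.** The number $\alpha$ equals $\cos(g_t,P_t^{-1}g_t)$ when $|g_{t,i}|=P_{t,i}=\sigma_i$. For the five models in Table 2 of Anonymous (2026), the inverse cosines are about $2,\ 2.5,\ 17,\ 25,\ 17$. The ratios of best radii are $1,\ 1,\ 10,\ 25,\ 5$. This agreement is only suggestive, because those radii were tuned for held-out performance.

## 6 NECESSITY OF THE WARM START

For $N\asymp n$, equation 4 allows $\Lambda\rho\lesssim1$ from any start and $\Lambda\rho\lesssim\sqrt n$ after a warm start. One example shows that the preconditioner can collapse beyond either threshold.

**Proposition 6.1** (Preconditioner collapse)**.** *Let $n\ge2$, $\Lambda>0$ and $S\ge3nc$. There is a problem with this $\Lambda$ and with $N=n/8$, $K=\sqrt2$, $V=2S$, $d_1\equiv S+c$, on which PSAM with Adam behaves as follows.*

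*(a) If $T_0=0$ and $\Lambda\rho\ge6$, then $P_{t,1}=c$ and $\|\nabla f(x_t)\|_1=S/2$ for all $t$, whatever $\eta,\beta_1,\beta_2$ are.*

*(b) If the run is warm-started, $\Lambda\rho\le\sqrt N/8$, and $\eta_0,\theta_0$ are as in Theorem 5.4, then $\limsup_T\mathrm{Avg}[\|\nabla f(x_t)\|_1]\le17S\Lambda\rho/\sqrt n$.*

*(c) If $T_0=t_0$ and $\Lambda\rho\ge13\sqrt n$, then $P_{T_0+T,1}\to c$ as $T\to\infty$.*

The construction is in Appendix C. At $\Lambda\rho=6$ and large $n$, the warm start alone lowers the gradient floor by a factor of at least order $\sqrt n$. Without it, the perturbation concentrates on one coordinate and cancels the gradient there. The second moment of that coordinate stays at zero, which keeps the perturbation concentrated.

## 7 CONCLUSION

We have proved a stationarity bound for PSAM with Adam whose floor is an average over coordinates, and shown that it is tight. The bound separates PSAM from SAM by the inverse alignment of their perturbations, and at large radii it needs a warm start.

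The analysis has limits. It takes $\beta_2\to1$, omits weight decay, and assumes that each batch loss is smooth. Its constants are not optimized. The stable range is wide only when the noise does not vanish in any curved coordinate, and outside that range we have only Theorem 5.4(a). Whether the larger radii improve generalization remains open.

## A LEMMAS FOR ADAM

In Appendices A and B, $T$ is large enough that $\theta\le\min\{1/16,\,1-\beta_1\}$.

### A.1 AVERAGING WEIGHTS

We have $\hat v_t=\sum_{k\le t}w_{t,k}(g_k^+)^2$ and $\hat m_t=\sum_{k\le t}u_{t,k}g_k^+$, with probability weights

$$w_{t,k}=\frac{\theta\beta_2^{t-k}}{1-\beta_2^t},\qquad u_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t}.$$

We use four elementary facts.

**(W1)** For $\beta\in[0,1)$ we have $1-\beta^t\ge(1-\beta)t\beta^t$. Hence $w_{t,k}\le\nu_t:=\theta+1/t$. For $t\ge t_0$, $\nu_t\le2\sqrt\theta\le1/2$.

**(W2)** Under either set of weights, the age $t+1-k$ is a geometric variable conditioned to be at most $t$. Its root mean square under $w_{t,\cdot}$ is at most $\sqrt2/\theta$. Its mean under $u_{t,\cdot}$ is at most $1/(1-\beta_1)\le1/\theta$.

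**(W3)** Since $u_{t,k}\le\beta_2^{t-k}\le w_{t,k}/\theta$, Jensen's inequality gives $\hat m_t^2\le\hat v_t/\theta$. Thus $\|x_{t+1}-x_t\|_\infty\le\eta/\sqrt\theta$, and the first $t_0$ steps have total length at most $2\eta/\theta$.

**(W4)** For $t>t_0$, $\hat v_t=(1-w_{t,t})\hat v_{t-1}+w_{t,t}(g_t^+)^2$. By (W1), $D_t\succeq P_t/2$.

### A.2 PRECONDITIONER TRACKING

Let $z_k$ and $\omega_k$ be the values of $z$ and $\omega$ at $(x_k,B_k)$. For $t>t_0$, let $\mathcal E_t$ be the event that, for all $t_0\le j<t$ and all $i$,

$$\Big|\sum_{k\le j}w_{j,k}\big(z_{k,i}^2-\mathbb E_kz_{k,i}^2\big)\Big|\le50^{-2},\qquad\sum_{k\le j}w_{j,k}\,\omega_k\le\frac4{3N}.$$

These events decrease in $t$, and $\mathcal E_t$ is determined before $B_t$ is drawn. The variables $z_{k,i}^2$ and $N\omega_k$ lie in $[0,K^2]$, with $\mathbb E_k[N\omega_k]\le1$. Also $\sum_kw_{j,k}^2\le2\sqrt\theta$ by (W1). The Azuma–Hoeffding inequality and a union bound give

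$$\mathbb P(\mathcal E_t^c)\le(2n+1)\,t\,\exp\!\big(-(50K)^{-4}\theta^{-1/2}\big). \tag{6}$$

**Lemma A.1** (Tracking)**.** *In the setting of Theorem 5.4, let $t>t_0$. On $\mathcal E_t$, for every $i$ and every value of $B_t$:*

*(i) $\frac{2}{3\kappa}d_i(x_t)\le P_{t,i}\le\frac{4\kappa}3d_i(x_t)$;*

*(ii) in the stable range, $\|\epsilon_t\|_\infty\le2\rho\sqrt{\omega_t}$;*

*(iii) $|g_{t,i}^+|$, $|\hat m_{t,i}|$ and $|\hat m_{t-1,i}|$ are at most $MP_{t,i}$.*

*Proof.* We use induction on $t$. Assume the claims at all times $t_0<k<t$, of which there are none if $t=t_0+1$. Fix $i$ and drop it from subscripts. Write $d=d_i(x_t)$ and $d_k=d_i(x_k)$. For a sequence $a$, define the weighted norm $[a]=(\sum_{k<t}w_{t-1,k}a_k^2)^{1/2}$, so that $P_t=[g^+]+c$.

*Step 1: the ideal preconditioner moves slowly.* By (iii) and (W4), each step with $t_0<k<t$ has $\ell_\infty$ length at most $2M\eta$. With (W3), this gives $\|x_t-x_k\|_\infty\le2M\eta(1/\theta+t-k)$ for all $k\le t$. By Minkowski's inequality, $d_i$ is $L_i$-Lipschitz in the $\ell_\infty$ norm. Since $L_i\le\Lambda d$,

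$$|d_k-d|\le d\,\zeta_k,\qquad\zeta_k:=2M\Lambda\eta\,(1/\theta+t-k).$$

By (W2) and the step-size condition, $[\zeta]\le5M\Lambda\eta/\theta\le1/(200K)$. The means of $\zeta$ under $u_{t,\cdot}$ and $u_{t-1,\cdot}$ obey the same bound.

*Step 2: the error in $P_t$.* Put $s_k=d_k-c$ and $\mu_k=s_k/d_k\le1$. Then $g_k=d_kz_k$ and $\mathbb E_kz_k^2=\mu_k^2$. On $\mathcal E_t$,

$$\big|[z]-[\mu]\big|\le\big|[z]^2-[\mu]^2\big|^{1/2}\le1/50 .$$

The triangle inequality gives

$$\big|[g]-d[z]\big|\le Kd[\zeta],\qquad\big|d[\mu]-[s]\big|\le d[\zeta],\qquad\big|[s]-(d-c)\big|\le d[\zeta].$$

Together these yield $|[g]+c-d|\le d/25$. Since $|g_k^+-g_k|\le L_i\|\epsilon_k\|_\infty$,

$$|P_t-d|\le d/25+L_i\big[\|\epsilon\|_\infty\big]. \tag{7}$$

*Step 3: claims (i) and (ii).* Outside the stable range, the last term of equation 7 is at most $L_i\rho\le(\kappa-1)c\le(\kappa-1)\min\{P_t,d\}$. Hence $\frac{24}{25}d\le\kappa P_t$ and $P_t\le\frac{26}{25}\kappa d$, which gives (i).

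In the stable range, the last term is at most $0.29\,d$. This is immediate if $\Lambda\rho\le1/4$. Otherwise the run is warm-started, so $\epsilon_k=0$ for $k\le t_0$, and (ii) holds for $t_0<k<t$. On $\mathcal E_t$ we then have

$$\Lambda\big[\|\epsilon\|_\infty\big]\le2\Lambda\rho\sqrt{4/(3N)}\le\tfrac14\sqrt{4/3}<0.29 .$$

Thus $|P_t-d|\le d/3$, which is (i). This holds for every coordinate, so each entry of $P_t^{-1}g_t$ is the corresponding entry of $z_t$ times a factor in $[3/4,3/2]$. Normalizing gives (ii).

*Step 4: claim (iii).* For all $k\le t$ we have $L_i\|\epsilon_k\|_\infty\le K\kappa P_t$. Outside the stable range, this follows from $L_i\rho\le(\kappa-1)c$. Inside it, either $\Lambda\rho\le1/4$, or the warm start, (ii) and $\omega_k\le K^2/N$ apply. In both cases $\Lambda\|\epsilon_k\|_\infty\le K/4$, so $L_i\|\epsilon_k\|_\infty\le Kd/4\le KP_t$.

Also $|g_k|\le Kd_k\le\frac32K\kappa(1+\zeta_k)P_t$. Therefore

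$$|g_k^+|\le K\kappa\big(\tfrac52+\tfrac32\zeta_k\big)P_t .$$

Take $k=t$, or average under $u_{t,\cdot}$ or $u_{t-1,\cdot}$. By Step 1, each result is at most $3K\kappa P_t$. □

### A.3 ONE-STEP INEQUALITY

Define $y_t=x_t-\frac{\eta\beta_1}{1-\beta_1}P_t^{-1}m_{t-1}$ and $H=M/(1-\beta_1)$.

**Lemma A.2** (Removing momentum and lag)**.** *Consider equation 2 with any perturbation. Suppose that Lemma A.1(iii) holds at a step $t>t_0$ for some $M\ge1$. Let $\psi$ satisfy $\|\nabla\psi(x)-\nabla\psi(y)\|_1\le\|L\|_1\|x-y\|_\infty$. Then $\|y_t-x_t\|_\infty\le H\eta$ and*

$$\psi(y_{t+1})\le\psi(y_t)-\eta\langle\nabla\psi(x_t),P_t^{-1}g_t^+\rangle+4H^2\eta\sqrt{\nu_t}\,\|\nabla\psi(x_t)\|_1+3\|L\|_1H^2\eta^2. \tag{8}$$

*Proof.* Substituting $\beta_1m_{t-1}=m_t-(1-\beta_1)g_t^+$ gives $y_{t+1}-y_t=-\eta P_t^{-1}g_t^++\eta e_t$, where

$$e_t=\frac{(P_t^{-1}-D_t^{-1})m_t}{1-\beta_1}-\frac{\beta_1^t}{1-\beta_1^t}D_t^{-1}m_t .$$

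By (W4), $|m_{t,i}|\le|\hat m_{t,i}|\le2MD_{t,i}$ and

$$|D_{t,i}-P_{t,i}|\le|\hat v_{t,i}-\hat v_{t-1,i}|^{1/2}\le M\sqrt{\nu_t}\,P_{t,i}.$$

Using (W1) for the second term of $e_t$, we get $\|e_t\|_\infty\le2MH\sqrt{\nu_t}+2H/t\le4H^2\sqrt{\nu_t}$.

The same bounds give $\|y_t-x_t\|_\infty\le H\eta$ and $\|y_{t+1}-x_t\|_\infty\le2H\eta$. Expand $\psi(y_t)$ and $\psi(y_{t+1})$ to first order at $x_t$. The two remainders total at most $\frac52\|L\|_1H^2\eta^2$, and equation 8 follows. □

## B DETAILS FOR SECTION 5

### B.1 PROOF OF THEOREM 5.4

Let $b_t=\|P_t^{-1/2}\mathbb E_t[g_t^+-g_t]\|_2^2$, which vanishes for $t\le T_0$. As in Anonymous (2026), Young's inequality gives

$$\mathbb E_t\langle\nabla f(x_t),P_t^{-1}g_t^+\rangle\ge\tfrac12(q_t-b_t).$$

Fix $t>t_0$ and work on $\mathcal E_t$. Assumption 5.2 gives $\sum_id_i(x)\le\|\nabla f(x)\|_1+V$. By Cauchy–Schwarz and Lemma A.1(i),

$$\|\nabla f(x_t)\|_1^2\le q_t\,\mathrm{tr}P_t\le\tfrac{4\kappa}3q_t\big(\|\nabla f(x_t)\|_1+V\big).$$

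Solving this quadratic inequality,

$$\|\nabla f(x_t)\|_1\le\tfrac{4\kappa}3q_t+\sqrt{\tfrac{4\kappa}3Vq_t}. \tag{9}$$

For large $T$, (W1) gives $4H^3\sqrt{\nu_t}\le\delta/8$ for all $t>t_0$. Since $4\kappa/3\le H$, equation 9 and Young's inequality imply

$$4H^2\sqrt{\nu_t}\,\|\nabla f(x_t)\|_1\le\tfrac\delta4q_t+32H^5V\nu_t/\delta .$$

Apply Lemma A.2 to $\psi=f-f_\star$. On $\mathcal E_t$,

$$\mathbb E_t\psi(y_{t+1})\le\psi(y_t)-\frac\eta2\Big[\Big(1-\frac\delta2\Big)q_t-b_t\Big]+\eta R_t,\qquad R_t:=\frac{32H^5V\nu_t}{\delta}+3\|L\|_1H^2\eta. \tag{10}$$

Multiply by $\mathbf 1_{\mathcal E_t}$ and take expectations. Since $\psi\ge0$ and $\mathcal E_{t+1}\subseteq\mathcal E_t$, the resulting inequalities telescope.

To bound the initial term, let $\Delta=f(x_1)-f_\star$ and $R=2\eta/\theta+H\eta$. On $\mathcal E_{t_0+1}$, (W3) and Lemma A.2 give $\|y_{t_0+1}-x_1\|_\infty\le R$. Smoothness gives $\|\nabla f(x_1)\|_1^2\le2\|L\|_1\Delta$, so $\psi(y_{t_0+1})\le2\Delta+\|L\|_1R^2$.

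Sum over $t_0<t\le T_0+T$ and use $(1-\delta/2)^{-1}\le1+\delta\le2$:

$$\sum_t\mathbb E[\mathbf 1_{\mathcal E_t}q_t]\le(1+\delta)\sum_t\mathbb E[\mathbf 1_{\mathcal E_t}b_t]+\frac{4(2\Delta+\|L\|_1R^2)}\eta+4\sum_tR_t. \tag{11}$$

The last two terms are $\mathcal O(\sqrt T)$, because $R=\mathcal O(1)$ and $\sum_t\nu_t\le2T\theta+\log(2T)$.

Two contributions to $T\cdot\mathrm{Avg}[q_t]$ remain. We bound both using $q_t\le\|\nabla f(x_t)\|_1^2/c$ and (W3). The steps $t\le t_0$ have $q_t=\mathcal O(1)$ and contribute $\mathcal O(T^{1/4})$. Off $\mathcal E_t$ we have $q_t=\mathcal O(T^2)$, while the probability in equation 6 decays faster than any power of $T$. Dividing by $T$ proves (a).

In the stable range, on $\mathcal E_t$, Lemma A.1 gives $P_{t,i}\ge\frac23\sigma_i$ and

$$\big|\mathbb E_t[g_{t,i}^+-g_{t,i}]\big|\le L_i\,\mathbb E_t\|\epsilon_t\|_\infty\le2L_i\rho/\sqrt N .$$

Hence $b_t\le6\Gamma$ on $\mathcal E_t$, and at most $T$ of the $b_t$ are nonzero. Equation 11 with $\delta=1/6$ proves (b). □

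### B.2 PROOF OF COROLLARY 5.5

Average equation 9 with $\kappa=1$ over the events $\mathcal E_t$. Then apply Jensen's inequality and Theorem 5.4(b), noting that $\frac43\cdot7\le10$. The steps $t\le t_0$ and the events $\mathcal E_t^c$ contribute $\mathcal O(T^{-3/4})$, as in Appendix B.1. □

### B.3 PROOF OF THEOREM 5.6

**Construction.** Let $\chi_i(u)$ be $L_iu$ clipped to $[-\sigma_i,\sigma_i]$. Start at $x_1=0$, and take two equally likely batch losses with $f_\pm(0)=0$ and

$$\partial_if_+(x)=2\sigma_i+\chi_i(x^{(i)}),\qquad\partial_if_-(x)=-2\sigma_i .$$

Both are convex. We have $\partial_if=\chi_i/2$ and $f\ge0$, so Assumption 5.1 holds.

Every $|\partial_if_\pm|$ lies in $[\sigma_i,3\sigma_i]$. Thus $d_i\in[\sigma_i,4\sigma_i]$ and $|z_i|\ge1/4$. With two equally likely batches, $|z_i|\le\sqrt2$, so $\omega\le32/n$. The standard deviation of $\partial_if_B$ is at most $\frac52\sigma_i$. This verifies the stated constants.

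For $t\ge2$ we have $P_{t,i}\in[\sigma_i,4\sigma_i]$. Hence Lemma A.2 applies with $M=3$ at every $t>t_0$, for either method. If $\nabla\psi$ is bounded, the last two terms of equation 8 are $o(\eta)$, uniformly in $t>t_0$.

**Drift.** Let $T_1=\max\{T_0,t_0\}$ and $t>T_1$. On the batch $+$, every coordinate has $g_{t,j}\in[\sigma_j,3\sigma_j]$ and $g_{t,j}/P_{t,j}\in[1/4,3]$. So $\epsilon_{t,i}\ge r_i$ for either method. Since $\chi_i$ is nondecreasing,

$$\mathbb E_tg_{t,i}^+\ge\tfrac12\chi_i(x_t^{(i)}+r_i).$$

Fix $i$ with $L_i>0$, as otherwise there is nothing to prove. Define

$$h(u)=\max\{\chi_i(u+r_i),0\},\qquad\psi(x)=\int_{-r_i}^{x^{(i)}}h(u)\,du .$$

Then $0\le\psi\le2f+C$ for a constant $C$, and

$$\mathbb E_t\langle\nabla\psi(x_t),P_t^{-1}g_t^+\rangle\ge\frac{h(x_t^{(i)})^2}{8\sigma_i}. \tag{12}$$

**Summation.** By (W3) and Lemma A.2, $f(y_{t_0+1})=\mathcal O(1)$. For $t_0<t\le T_0$ the gradient $g_t^+$ is unbiased, so equation 8 gives $\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)+o(\eta)$. Since $\eta T\to\infty$,

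$$\mathbb E\psi(y_{T_1+1})\le2\,\mathbb Ef(y_{T_1+1})+C=o(\eta T).$$

Now sum equation 8 for $\psi$ over $t>T_1$ and use equation 12. As $h$ is bounded and $t_0=o(T)$, we obtain $\mathrm{Avg}[h(x_t^{(i)})^2]\to0$. Hence $\mathrm{Avg}[h(x_t^{(i)})]\to0$.

For every $u$ we have $|u|+\max\{u+r_i,0\}\ge r_i$. Subadditivity of $s\mapsto\min\{L_is,\sigma_i\}$ on $s\ge0$ then gives

$$2|\partial_if(x)|+h(x^{(i)})\ge\min\{L_ir_i,\sigma_i\}.$$

Averaging proves the first claim.

For PSAM in the stable range, $L_ir_i\le\sigma_i$. By Jensen's inequality and $P_{t,i}\le4\sigma_i$,

$$\liminf_T\mathrm{Avg}[q_t]\ge\sum_i\frac{(L_ir_i)^2}{16\sigma_i}=\frac{\Gamma}{16\cdot144\cdot32}\ge10^{-5}\,\Gamma .\qquad\square$$

### B.4 PROOF OF COROLLARY 5.7

Note that $\gamma\le\|\sigma\|_1/3$. Let $\rho\le\gamma\sqrt n/(4A\|L\|_1)$ and $a=\Lambda\rho/\sqrt N$. Then $a\le1/8$ and $\Gamma=a^2\|\sigma\|_1$. Corollary 5.5 bounds the floor of PSAM by

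$$\big(\tfrac54+\sqrt{10A}\big)a\|\sigma\|_1\le4\sqrt A\,a\|\sigma\|_1=\frac{4A\rho\|L\|_1}{\sqrt n}\le\gamma .$$

The problem of Theorem 5.6 belongs to the class. Sum its bound over $i$, using $\sigma_i\ge\sigma_i^2/\|\sigma\|_\infty$ for SAM. The floors of PSAM and SAM are at least

$$\frac12\min\Big\{\frac{\rho\|L\|_1}{12\sqrt n},\ \|\sigma\|_1\Big\}\qquad\text{and}\qquad\frac12\min\Big\{\frac{\rho\|L\|_2}3,\ \frac{\|\sigma\|_2^2}{\|\sigma\|_\infty}\Big\},$$

respectively. In each minimum the second entry exceeds $2\gamma$. A floor of at most $\gamma$ therefore forces the first entry to be at most $2\gamma$, which gives both upper bounds. □

## C DETAILS FOR SECTION 6

**Construction.** Let $\phi(u)$ be $-\pi/12+\Lambda u/\sqrt2$ clipped to $[-\pi,\pi/2]$. Start at $x_1=0$, and take two equally likely batch losses with

$$\partial_1f_+=\sqrt2S\cos\phi(x^{(1)}),\qquad\partial_1f_-=\sqrt2S\sin\phi(x^{(1)}),\qquad\partial_if_\pm=\pm c\quad(i\ge2).$$

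The only nonzero partial derivative of $f$ is $\partial_1f=S\sin(\phi+\pi/4)$. It is positive far to the right and negative far to the left, so $f$ is bounded below. At the origin it equals $S/2$.

We have $d_1\equiv S+c$. Take $(L_1,\sigma_1)=(\Lambda S,S)$ and $(L_i,\sigma_i)=(0,2c)$ for $i\ge2$. Since $|z_1|\le\sqrt2$ and $|z_i|=1/2$ for $i\ge2$, we have $\omega\le8/n$. The sum in Assumption 5.2 is at most $S+2nc\le2S$.

We use two properties of the first coordinate:

- **(P1)** For $x^{(1)}$ near $0$, $\pm\partial_1f_\pm\ge S/3$, because $\sqrt2\sin(\pi/12)>1/3$.
- **(P2)** $\partial_1f_\pm=0$ whenever $\pm\Lambda x^{(1)}\ge4.1$, because $11\pi\sqrt2/12<4.1$.

**Part (a).** Suppose that $x_t^{(1)}=m_{t-1,1}=v_{t-1,1}=0$, as holds at $t=1$. Then $P_{t,1}=c$. By (P1), the first entry of $P_t^{-1}g_t$ has the sign of the batch and magnitude at least $S/(3c)\ge n$. The other entries have magnitude at most $1$. Thus $\pm\Lambda\epsilon_{t,1}\ge6/\sqrt2>4.1$ on the batch $\pm$. By (P2), $g_{t,1}^+=0$, so the supposition holds at $t+1$.

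**Part (b).** With $a=\Lambda\rho/\sqrt N\le1/8$, we have $\Gamma=a^2S$. Corollary 5.5 bounds the floor by $(\frac54+\sqrt{20})aS\le17S\Lambda\rho/\sqrt n$.

**Part (c).** We always have $|\hat m_{t,1}|\le\sqrt2S$ and $c\le P_{t,1}\le2S$. The warm start therefore moves the first coordinate by $\mathcal O(t_0\eta)=o(1)$.

Let $t>t_0$, and suppose that $g_{k,1}^+=0$ for all $t_0<k<t$. Then $|\hat m_{k,1}|\le\sqrt2S\beta_1^{k-t_0}$ for these $k$, so $x_t^{(1)}=o(1)$ uniformly in $t$. By (P1), the first entry of $P_t^{-1}g_t$ has the sign of the batch and magnitude at least $1/6$. The other entries have magnitude $1/2$. Hence

$$\pm\Lambda\epsilon_{t,1}\ge\frac{\Lambda\rho}{3\sqrt n}\ge\frac{13}3 .$$

For large $T$, (P2) gives $g_{t,1}^+=0$. By induction this holds for all $t>t_0$, so $\hat v_{t,1}\le2S^2\beta_2^{t-t_0}$. Since $\theta T\to\infty$, we conclude that $P_{T_0+T,1}\to c$. □
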